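\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Calibrated variational Bayes and Gibbs sampling without burn-in for enriched Dirichlet process mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract:
Variational Bayes (VB) has been proposed as a preliminary step for enriched Dirichlet process mixtures (EDPM). It selects a truncation and initial values, and a blocked Gibbs sampler then does the inference. We show that for smooth functionals, such as an average treatment effect, the preliminary step already gives the right answer. Uncorrected mean-field credible intervals have asymptotically exact coverage and efficient length, and $o(\sqrt n)$ cycles of coordinate ascent from an explicit start produce them. A blocked Gibbs sampler that takes its truncation and initial values from VB needs no burn-in: from the first sweep on, its draws of the functional are asymptotically independent with the efficient normal law. From a cold start the same sampler can need a power of $n$ sweeps. The results are for normal location kernels in any fixed dimension $d\ge2$ and smoothness above $d/2$. The kernel variances are either small and fixed, or learned under a roughness condition.

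\section{Introduction}

The enriched Dirichlet process mixture (EDPM) \cite{wade11,wade14} models a response and covariates jointly through nested clusters. It is often used to estimate a smooth functional of the joint density, such as a causal effect \cite{roy,zd}. Computation usually relies on a truncation and a blocked Gibbs sampler (BGS) \cite{ij,burns}. Bhadra and Daniels \cite{bd} proposed running mean-field variational Bayes (VB) \cite{bj} first, to choose truncation levels that vary across clusters and to initialize the sampler. They expected this to shorten the burn-in. Their proposal raises two questions: how much burn-in remains after VB, and is the sampler needed at all?

Existing theory suggests that it is needed. In parametric models, including finite mixtures, mean-field intervals are generally too short \cite{wt,wb,hy}, and corrections by linear response or the bootstrap have been developed \cite{gbj,hy}. A known exception is the overall mean of a finite Gaussian location mixture \cite{weak}. For nonparametric mixtures, variational contraction rates are available \cite{zg}, but these do not address coverage. Convergence of Gibbs samplers from good initial values has been established when the global parameter has fixed dimension \cite{kam,az}.

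Coverage for a functional is delicate even for an exact nonparametric posterior, because adaptive priors can introduce bias \cite{rr,cr}. A Bernstein--von Mises theorem for the Euclidean parameter of certain semiparametric mixtures is proved in \cite{fnv}. For the EDPM, \cite{zd} obtains valid intervals by applying the one-step correction of \cite{yiu} to posterior draws. That approach needs the influence function and a sampler that has converged.

In this paper we answer both questions for EDPMs with normal location kernels. We prove three results.
\begin{enumerate}
\item The mean-field law of a smooth functional is asymptotically normal, with an efficient center and the efficient variance (Theorem \ref{thm:vb}). No correction or global optimization is required.
\item A BGS truncated and initialized by VB draws from this normal law at every sweep, including the first (Theorem \ref{thm:gibbs}). In higher dimensions the label and weight steps are repeated a fixed number of times per sweep.
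\item From a cold start, each of the first $n^\eta$ draws can be more than a constant times $n^{1/6}$ standard errors away (Theorem \ref{thm:cold}).
\end{enumerate}
To our knowledge these results are also new for the ordinary Dirichlet process mixture, which is a special case.

The variance is correct because small kernels make the weight update act like a Bayesian bootstrap. The harder part is the center, since the fitted density has error much larger than $n^{-1/2}$. We show that each round of label and weight updates shrinks the bias of a smooth functional by about the squared bandwidth. We also show that a variational label update is, to second order, an averaged Gibbs update.

Section \ref{sec:model} gives the model and assumptions. Section \ref{sec:elbo} develops the consequences of a large evidence lower bound (ELBO). Section \ref{sec:vb} treats VB, and Section \ref{sec:bgs} treats the BGS and compares the two starts. Section \ref{sec:app} applies the results to treatment effects, and Section \ref{sec:disc} discusses limitations.

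\section{The truncated EDPM and the assumptions}\label{sec:model}

\subsection{Model}

Let $W_i=(X_i,Y_i)\in\mathbb R^{d-1}\times\mathbb R$, $i\le n$, be independent with law $P_0$ and density $f_0$, where $d\ge2$. Let $\Pn$ be the empirical measure. As in \cite{bd}, a truncation $\T=(N,M_1,\dots,M_N)$ has \emph{cells} $\ell=(k,j)$, $k\le N$, $j\le M_k$, and size $|\T|=\sum_kM_k$. The weights are
\[
p_{(k,j)}=V^\theta_k\prod_{k'<k}(1-V^\theta_{k'})\;V^\psi_{j|k}\prod_{j'<j}(1-V^\psi_{j'|k}).
\]
The sticks are independent, with $V_k^\theta\sim Beta(1,\alpha^\theta)$ and $V^\psi_{j|k}\sim Beta(1,\alpha_k^{\psi|\theta})$, except that $V^\theta_N=V^\psi_{M_k|k}=1$. The concentration parameters are fixed and bounded away from $0$ and $\infty$.

Cell $\ell$ has atom $\mu_\ell=(\psi_{j|k},\theta_k)$. The $\theta_k$ and the coordinates of the $\psi_{j|k}$ are independent draws from a fixed normal law. Put $\sigma=(\sigma_\psi,\dots,\sigma_\psi,\sigma_\theta)\in\mathbb R^d$ and $\bar\sigma=\min\{1,\max(\sigma_\psi,\sigma_\theta)\}$. Coordinates are indexed by $e$, and vectors are multiplied coordinatewise. Given $\xi=(V,\mu,\sigma)$, the model is
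\[
\Pr(z_i=\ell)=p_\ell,\qquad W_i=\mu_{z_i}+\sigma U_i,\qquad U_i\sim N(0,I_d).
\]
With $\phi_\sigma$ the density of $\sigma U_i$, the mixture density and the label probabilities are
\[
f_\xi(w)=\sum_\ell p_\ell\phi_\sigma(w-\mu_\ell),\qquad r^\xi_\ell(w)=\frac{p_\ell\phi_\sigma(w-\mu_\ell)}{f_\xi(w)}.
\]
We write $F_\xi u=\int uf_\xi$, and $\B$ for the joint law of $(W_{1:n},\xi,z)$ under the prior and the model. Taking all $M_k=1$ gives the truncated Dirichlet process mixture.

Each stick splits a set of cells in two. These sets, together with the single cells, are the nodes of a binary tree. Given counts $n_\ell\ge0$ with sum $n$, let $n_v$ be the total count in node $v$. The \emph{stick update} at a node with children $v0,v1$ and concentration $\alpha_v$ is
\begin{equation}\label{eq:stick}
V_v\stackrel{ind}{\sim}Beta(1+n_{v0},\alpha_v+n_{v1}).
\end{equation}
The BGS uses it with label counts, and VB uses it with expected counts. Let $L(z)$ be the size of the smallest truncation containing all the labels. The labels occupy at most $3L(z)$ nodes.

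\subsection{Assumptions}

Let $h^2(f,f_0)=\int(\sqrt f-\sqrt{f_0})^2$. Let $\mathcal C^s$ contain the functions whose H\"older norm of order $s$ on $\{|w|\le B\}$ grows at most polynomially in $B$. The functional of interest is $\Psi(f)$.

\begin{itemize}
\item[(A1)] $P_0$ has finite moments of all orders, and $\log f_0\in\mathcal C^\beta$ for some $\beta>d/2$.
\item[(A2)] There are $s\in(d/2,\beta)$ and $g\in\mathcal C^s$, with $\tau^2=\Var\,g(W_1)>0$, such that
\[
|\Psi(f_\xi)-\Psi(f_0)-(F_\xi-P_0)g|\le\int(B+|w|)^C\big(\sqrt{f_\xi}-\sqrt{f_0}\big)^2
\]
whenever $B\ge2$, $\max_\ell|\mu_\ell|\le B$ and $\sigma_\psi,\sigma_\theta\le1$.
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(i)] The precisions $\sigma_\psi^{-2},\sigma_\theta^{-2}$ have fixed independent gamma priors. For some $\beta'\in[\beta,2s\beta/d)$, every mixture satisfies $h(f_\xi,f_0)\ge c\bar\sigma^{\beta'}$.
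\item[(ii)] The scales are fixed at $\sigma_\psi=\sigma_\theta=n^{-\kappa}$, with $1/(4s)<\kappa<1/(2d)$.
\end{itemize}
\item[(A4)] $|\T|\le n^C$, and $k\min(M_1,\dots,M_k)\ge\sqrt n$ for some $k$ with $n^{1/(2d)}\le k\le N$.
\end{itemize}

Linear functionals $\int gf$ satisfy (A2) with zero remainder. Decreasing $s$ slightly, we assume it is not an integer. We fix an integer $m\ge s/2$ and define
\[
\hat\Psi=\Psi(f_0)+(\Pn-P_0)g,\qquad Z(\xi)=\sqrt n\,\{\Psi(f_\xi)-\hat\Psi\}/\tau .
\]
In the nonparametric model, efficient estimators are those equal to $\hat\Psi+o_P(n^{-1/2})$.

\begin{Remark}\rm
Case (i) asks that $f_0$ is not much smoother than $\beta$. Suppose that $Y$ and one covariate each have a characteristic function $\varphi$ with $\sup_{\omega\ge T}|\varphi(\omega)|\ge cT^{-\beta_1}$ for $T\ge1$. Then
$2h\ge\|f_\xi-f_0\|_1\ge cT^{-\beta_1}-e^{-\bar\sigma^2T^2/2}$.
Taking $T=C\bar\sigma^{-\beta'/\beta_1}$ gives the required lower bound for any $\beta'>\beta_1$. For non-integer $\beta$, an example with $\beta_1=\beta$ is
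\begin{equation}\label{eq:example}
f_0(w)=\prod_{e=1}^d\frac{e^{-w_e^2/2}}{\sqrt{2\pi}}\Big\{1+\sum_{j\ge1}2^{-j\beta}\sin(2^jw_e)\Big\},
\end{equation}
because $P_0\sin(2^jY)\ge2^{-j\beta}/3$. When $\beta_1=\beta$ we may take $s$ just above $d/2$ and $m=\lfloor d/4\rfloor+1$. Case (ii) needs no roughness condition.
\end{Remark}

Let $b=n^{-1/(2\beta+d)}$ in case (i) and $b=n^{-\kappa}$ in case (ii), and put $\epsilon^2=b^{2\beta}+b^{-d}/n$. Let $\delta=\epsilon^{1/\beta'}$ in case (i) and $\delta=b$ in case (ii). The inequalities in (A3) give
\begin{equation}\label{eq:rates}
\epsilon(\epsilon+\delta^s)\le n^{-1/2-c},\qquad\delta\le n^{-c}.
\end{equation}
We write $x_n\preceq y_n$ if $x_n\le n^{o(1)}y_n$. Throughout, $R=n^\eta$ for a small fixed $\eta>0$, and $n$ is large. The positive constants $c,C$ may change between lines but depend on neither $n$ nor $\eta$. Thus powers of $R$ absorb logarithms, and each term $R^Cn^{-c}$ vanishes once $\eta$ is small enough.

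\section{Consequences of a large ELBO}\label{sec:elbo}

A mean-field law $q$ is a data-dependent product law for the individual labels, sticks, $\theta_k$, $\psi_{j|k}$ and variances. Its ELBO is $\E_q\log\{\B(W_{1:n},\xi,z)/q(\xi,z)\}$. We call $q$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
\KL(P_0^n\otimes q\,\|\,\B)=\E\Big[\sum_i\log f_0(W_i)-\ELBO(q)\Big]\preceq n\epsilon^2 .
\end{equation}
By the chain rule, this quantity also bounds the expected divergence of $q$ from the posterior. The bound allows that divergence to grow as a power of $n$.

\subsection{An explicit accurate start}

For $b',R'>0$, consider the grid $\mathcal G=(b'/\log n)\mathbb Z^d\cap[-2R',2R']^d$, with $J$ points per side. Take $k$ from (A4) and put $M=\min(J^{d-1},M_1,\dots,M_k)$. Give each $y$-value $\lceil J^{d-1}/M\rceil$ consecutive $\theta$-clusters, and place the $x$-values in their first $M$ cells. Discard the grid if this takes more than $k$ clusters.

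With these atoms and bandwidth $b'$, the log-likelihood is concave in the weights. Maximize it to within $1$, and form $q$ as follows. The labels get the fitted label probabilities, and the sticks follow \eqref{eq:stick}. Each atom coordinate in use is normal, centered at its grid value with variance $b'^2/n$, and the others keep their prior. In case (i) the precisions are gamma with shape $n$ and mean $b'^{-2}$.

The \emph{grid start} is the such $q$ with the largest ELBO as $R'$ and $1/b'$ range over the powers of two in $[1,n]$. In case (ii) only $b'=b$ is used. The construction does not use $\beta$ or $\Psi$.

\begin{lemma}\label{lem:start}
The grid start is accurate, and so is every $q$ with a larger ELBO.
\end{lemma}

\begin{proof}
Take $b'$ and $R'$ within a factor two of $b$ and $R$, and drop the primes. Then $J=o(n^{1/(2d)})$, so the grid takes at most $J+J^d/M\le k$ clusters. It meets at most $C|\mathcal G|$ nodes, and $|\mathcal G|\le R^Cb^{-d}$.

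We first approximate $f_0$, using the correction idea of \cite{krv,stg}. Let
\[
\rho=\sum_{0\le2j<\beta}\frac{(-b^2/2)^j}{j!}\Delta^jf_0,\qquad f^\circ=\sum_{\mu\in\mathcal G}\Big(\frac b{\log n}\Big)^d\rho(\mu)\phi_b(\cdot-\mu).
\]
By (A1), on $[-3R,3R]^d$ we have $f_0/2\le\rho\le2f_0$, and $f_0$ changes by at most a factor two over distance $b\log n$. So the weights of $f^\circ$ are positive and their sum lies in $[c,C]$. The terms with $|w-\mu|>b\log n$ contribute less than any power of $1/n$, both pointwise and in $L_1$. The other terms sum to at most $Cf_0(w)$.

For $|w|\le R$, expand each $\Delta^jf_0(\mu)$ in these other terms about $w$. The remainder is at most $R^Cb^{\beta-2j}f_0(w)$. By Poisson summation, lattice sums of polynomials against $\phi_b$ equal the corresponding integrals, up to less than any power of $1/n$. The integrals add up to
\[
\sum_{2(i+j)<\beta}\frac{(-1)^j(b^2/2)^{i+j}}{i!\,j!}\Delta^{i+j}f_0(w)=f_0(w).
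\]
Hence $|f^\circ/f_0-1|\le R^Cb^\beta$ on $\{|w|\le R,\ f_0(w)\ge n^{-10}\}$. The complement of this set has $P_0$-probability at most $n^{-9}$, and there $\log(f_0/f^\circ)\le n(R+|w|)^C$. Using Cauchy--Schwarz on the complement,
\[
\KL\Big(f_0\,\Big\|\,f^\circ\Big/\!\int f^\circ\Big)\le\int\Big(f_0\log\frac{f_0}{f^\circ}-f_0+f^\circ\Big)\le R^Cb^{2\beta}+\frac1n.
\]
So the fitted log-likelihood has expectation at least $nP_0\log f_0-R^Cnb^{2\beta}-2$.

Next we compare the ELBO with the fitted log-likelihood. Under \eqref{eq:stick}, the terms of the ELBO involving the sticks add up to
\begin{equation}\label{eq:stickmass}
\log\E_\B\prod_\ell p_\ell^{n_\ell}\ \ge\ \sum_\ell n_\ell\log\frac{n_\ell}n-C\,\#\{v:n_v>0\}\log n .
\end{equation}
For the inequality, restrict each $V_v$ with $n_v>0$ to the interval of length $1/n$ starting at $(1-1/n)n_{v0}/n_v$. This interval has prior probability at least $n^{-C}$, and on it $V_v^{n_{v0}}(1-V_v)^{n_{v1}}$ is at least a quarter of its maximum.

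The sum in \eqref{eq:stickmass} is at least $\sum n_\ell\log p_\ell$ at the fitted weights. The atom and precision factors lower the expected log-kernel terms by at most $C$ in total. Their divergence from the prior is at most $C|\mathcal G|(R^2+\log n)+Cb^{-2}$. As $d\ge2$, the left side of \eqref{eq:accurate} is at most $R^Cn\epsilon^2$. This holds for every small $\eta$.
\end{proof}

\subsection{Warm laws}

Call a joint law $Q$ of $(W_{1:n},\xi,z)$ \emph{warm} if the data have law $P_0^n$ and $\KL(Q\|\B)\preceq n\epsilon^2$. Here the truncation may be a further random variable, with any prior under $\B$. An accurate $q$ gives a warm law. Gibbs updates preserve $\B$, so they cannot increase $\KL(Q\|\B)$.

We transfer bounds from $\B$ to $Q$ by the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_Q\varphi\le\KL(Q\|\B)+\log\E_\B e^{\varphi}.
\end{equation}
Part (b) below follows the method of \cite{zg}.

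\begin{lemma}\label{lem:warm}
Under a warm law:
\begin{itemize}
\item[(a)] $\E L(z)\preceq n\epsilon^2$.
\item[(b)] $\E h^2(f_\xi,f_0)\preceq\epsilon^2$, $\E\bar\sigma^{2s}\preceq\delta^{2s}$ and $\E\bar\sigma^2\preceq\delta^2$.
\item[(c)] $\E\,n^{-1}\sum_i\min(1,|W_i-\mu_{z_i}|^2)\preceq\delta^2+\epsilon^2$.
\item[(d)] If $u_\xi$ is a function determined by $\xi$ and $|u_\xi|\le B$, then
\[
\E|(F_\xi-\Pn)u_\xi|\preceq\epsilon(\E F_\xi u_\xi^2)^{1/2}+B\epsilon^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
All bounds under $\B$ below are uniform in the truncation.

(a) Let $J_0$ be the largest outer label. Let $J_k$ be the largest inner label in cluster $k$, or $1$ if the cluster is empty. Then $L(z)=\sum_{k\le J_0}J_k$. Let $\varrho<1$ bound all the ratios $\alpha_v/(1+\alpha_v)$. We have $\B(J_0>t)\le n\varrho^t$, so $\E_\B\varrho^{-J_0/2}\le Cn$. Given the outer labels, the $J_k$ are independent and satisfy the same bound. By Jensen's inequality, the conditional mean of $e^{\lambda J_k}$ is at most $\varrho^{-1/2}$ for $\lambda=c/\log n$. Hence $\E_\B e^{\lambda L(z)}\le Cn$, and \eqref{eq:dv} gives (a).

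(b) Let $H(\xi)=\sum_\ell\min(1,np_\ell)$. This is at most twice the expected number of occupied cells given $\xi$. By Jensen's inequality, $\B(H(\xi)>H)\le Cne^{-\lambda H/2}$. Outside an event of $\B$-probability $Ce^{-cn}$, the variances lie in $[1/n,e^n]$ and all atoms with $p_\ell\ge1/n$ lie in $[-n,n]^d$.

For $1\le H\le n$, let $\mathcal F_H$ contain the mixtures with these properties and $H(\xi)\le H$. Such a mixture has at most $H$ cells of weight at least $1/n$, and the rest have total weight at most $H/n$. Move that weight to the origin, and round weights, atoms and $\log\sigma$ to multiples of $n^{-2}$. This covers $\mathcal F_H$ by $n^{CH}$ Hellinger balls of squared radius $CH/n$.

We use the Le Cam--Birg\'e tests \cite[Appendix D]{gv}. For any density $f_1$ there is a test of $f_0$ against $\{f:h(f,f_1)<h(f_0,f_1)/2\}$ with both error probabilities at most $e^{-cnh^2(f_0,f_1)}$. For each $H$, apply it to every center with $nh^2(f_0,f_1)\ge C_1H\log n$. Let $\Omega$ be the event that all these tests accept. For large $C_1$ we get $P_0^n(\Omega^c)\le1/n$ and
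\[
\B\{\Omega,\ nh^2(f_\xi,f_0)>4C_1H\log n\}\le Cne^{-cH/\log n}\qquad(H\ge1),
\]
the event being empty for $H>n$. Apply \eqref{eq:dv} to $\varphi=c1_\Omega nh^2/\log^2n$, and use $h^2\le2$ on $\Omega^c$. This gives the first bound. The other two follow from (A3) and Jensen's inequality, as $1<s<\beta$.

(c) Under $\B$ and given $\xi$, the summands are independent, lie in $[0,1]$ and have mean at most $d\bar\sigma^2$. Let $\varphi$ be their sum minus $2dn\bar\sigma^2$. Then $\E_\B e^\varphi\le1$, and \eqref{eq:dv} applies.

(d) Let $0<\lambda\le1/(2B)$ and $\varphi=\lambda n|(F_\xi-\Pn)u_\xi|-\lambda^2nF_\xi u_\xi^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_\B e^\varphi\le2$. Apply \eqref{eq:dv} and optimize over $\lambda$.
\end{proof}

\subsection{The stick update}

The next lemma compares \eqref{eq:stick} with the Bayesian bootstrap \cite{rubin,lo}.

\begin{lemma}\label{lem:stick}
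Let $p$ be drawn by \eqref{eq:stick}, and let $S=\sum_v\min(1,n_v)$. There is a coupling with $p^\circ\sim Dirichlet((n_\ell)_\ell)$ such that $\E\|p-p^\circ\|_1\le CS/n$.

If $|a_\ell|\le B$, then $\sqrt n\sum_\ell(p^\circ_\ell-n_\ell/n)a_\ell$ has mean zero and variance at most $B^2$. It converges in law to $N(0,\tau^2)$ if $B=o(\sqrt n)$ and the variance of $a$ under the weights $n_\ell/n$ tends to $\tau^2$.
\end{lemma}

\begin{proof}
At each node take independent gamma variables $G_0,G_1,G_0',G_1'$ with shapes $n_{v0},n_{v1},1,\alpha_v$, and let $G$ be their sum. Put $V_v=(G_0+G_0')/G$ and, when $n_v>0$, $V_v^\circ=G_0/(G_0+G_1)$. The sticks $V^\circ$ generate $p^\circ$, and
\[
\E|V_v-V_v^\circ|\le\E\frac{G_0'+G_1'}G=\frac{1+\alpha_v}{n_v+1+\alpha_v}.
\]
Couple two walks down the tree, one for each set of sticks. They first separate at $v$ with probability at most $p^\circ(v)|V_v-V_v^\circ|$. The two factors are independent and $\E p^\circ(v)=n_v/n$. Summing over $v$ proves the first claim.

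The mean and variance are the usual Dirichlet formulas. For the limit, center $a$ and write $p_\ell^\circ=G_\ell/\sum G_{\ell'}$, with $G_\ell$ gamma of shape $n_\ell$. Then $n^{-1}\sum G_\ell\to1$. The log characteristic function of $n^{-1/2}\sum G_\ell a_\ell$ is $-\sum n_\ell\log(1-\mathrm{i}ta_\ell/\sqrt n)$, which tends to $-t^2\tau^2/2$.
\end{proof}

\subsection{The label update}

Drawing a label for $w$ and then a new observation from that cell defines a data augmentation operator, in the sense of \cite{lwk}:
\[
K_\xi u(w)=\sum_\ell r^\xi_\ell(w)(\phi_\sigma*u)(\mu_\ell),\qquad F_\xi K_\xi u=F_\xi u.
\]
We need approximations to the iterates $(I-K_\xi)^jg$ that do not depend on the weights or atoms. Iterating a smoother to remove bias is the idea of twicing \cite{nhr}. Bounding derivatives of a normal mixture through the Hellinger distance is in the spirit of \cite{jz}.

Let $g_0=g\chi(\cdot/R)$, where $\chi$ is smooth, equals one on the unit ball and vanishes outside the ball of radius two. Let $\mathcal B=\{|w|\le2R\}$. The symbols $\gamma,\nu$ denote multi-indices.

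\begin{lemma}\label{lem:ladder}
There are nonrandom functions $g_{j\gamma}$, supported in $\mathcal B$ and with H\"older norm of order $s-2|\gamma|$ at most $R^C$, with the following property. Put
\[
g_j=\sum_{j\le|\gamma|<s/2}(\sigma\wedge1)^{2\gamma}g_{j\gamma}\quad(1\le j\le m),
\]
so that $g_m=0$. Then, for all $\xi$ and $0\le j<m$,
\[
\|g_j-K_\xi g_j-g_{j+1}\|_{L_2(F_\xi)}\le R^C\Gamma,\qquad\Gamma=h(f_\xi,f_0)+\bar\sigma^s+1/n.
\]
\end{lemma}

\begin{proof}
If $\bar\sigma=1$ the bound follows from the supremum norms, so let $\bar\sigma<1$. Write $f=f_\xi$, and $\|\cdot\|$ for the norm of $L_2(F_\xi)$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:ratio}
\big\|1_{\mathcal B}\,\sigma^\nu(D^\nu f/f-D^\nu f_0/f_0)\big\|\le R^C\Gamma\qquad(|\nu|<s).
\end{equation}
For $W=\mu_z+\sigma U$ drawn from the model,
\begin{equation}\label{eq:gen}
f(w+\sigma\lambda)/f(w)=\E\big(e^{-\lambda^TU-|\lambda|^2/2}\mid W=w\big).
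\end{equation}
So $\sigma^\nu D^\nu f/f$ is the conditional mean of a Hermite polynomial in $U$. Each of its moments under $F_\xi$ is therefore bounded uniformly in $\xi$, for every $\nu$. The same holds for $\rho_\nu=\sigma^\nu D^\nu\sqrt f/\sqrt f$, which is a polynomial in these ratios. Let $\rho^0_\nu$ be its analogue for $f_0$. For $|\nu|<s$ we have $|\rho_\nu^0|\le R^C$ on $\mathcal B$.

The function $\sqrt{f_0}$ lies in the Sobolev space $H^s$. Indeed, for $|\nu|<\beta$, $D^\nu\sqrt{f_0}$ is $\sqrt{f_0}$ times a member of $\mathcal C^{\beta-|\nu|}$, and so is square integrable. For the highest such order, consider its increment over a small shift $x$, and split the integral at $|w|=|x|^{-\eta'}$. By (A1), the $L_2$ norm of the increment is $O(|x|^{\beta-|\nu|-C\eta'})$ for every small $\eta'>0$. This suffices because $s<\beta$.

Now use Plancherel's identity, and split the frequencies $\omega$ at $|\sigma\omega|=R$. For $|\nu|<s$ and any integer $J>s$,
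\[
\|\sigma^\nu D^\nu(\sqrt f-\sqrt{f_0})\|_{L_2(dw)}\le R^sh(f,f_0)+C_JR^{s-J}+C\bar\sigma^s .
\]
The last two terms bound the high frequencies of $\sqrt f$ and of $\sqrt{f_0}$, respectively. Take $J$ large and use
\[
\sqrt f(\rho_\nu-\rho_\nu^0)=\sigma^\nu D^\nu(\sqrt f-\sqrt{f_0})-\rho_\nu^0(\sqrt f-\sqrt{f_0}).
\]
This gives $\|1_{\mathcal B}(\rho_\nu-\rho_\nu^0)\|\le R^C\Gamma$.

By Leibniz's rule, the difference in \eqref{eq:ratio} is a finite sum of terms $(\rho_\gamma-\rho^0_\gamma)\rho_{\nu-\gamma}+\rho_\gamma^0(\rho_{\nu-\gamma}-\rho^0_{\nu-\gamma})$. These obey the required bound where $|\rho_{\nu-\gamma}|\le R$. The remaining set has $F_\xi$-probability below any power of $1/n$, so H\"older's inequality completes the proof of \eqref{eq:ratio}.

\emph{Step 2.} Let $u$ be supported in $\mathcal B$, with H\"older norm of non-integer order $t\le s$ at most $R^C$. With $U'$ an independent standard normal vector,
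\[
K_\xi u(w)=\E\{u(w+\sigma(U'-U))\mid W=w\}.
\]
By \eqref{eq:gen}, the conditional moment generating function of $U'-U$ is $e^{|\lambda|^2}f(w+\sigma\lambda)/f(w)$. Taylor's theorem therefore gives
\[
\Big\|K_\xi u-\sum_{|2\gamma+\nu|<t}\frac{\sigma^{2(\gamma+\nu)}}{\gamma!\,\nu!}D^{2\gamma+\nu}u\,\frac{D^\nu f}f\Big\|\le R^C\bar\sigma^t .
\]
Replace $f$ by $f_0$ in the sum using \eqref{eq:ratio}. Then drop the terms with $2|\gamma+\nu|>t$, each of which is at most $R^C\bar\sigma^t$. We obtain
\[
\Big\|u-K_\xi u+\sum_{0<2|\gamma+\nu|<t}\frac{\sigma^{2(\gamma+\nu)}}{\gamma!\,\nu!}D^{2\gamma+\nu}u\,\frac{D^\nu f_0}{f_0}\Big\|\le R^C(\bar\sigma^t+\Gamma).
\]
The coefficient of $\sigma^{2(\gamma+\nu)}$ is nonrandom and supported in $\mathcal B$. Its H\"older norm of order $t-2|\gamma+\nu|$ is at most $R^C$.

Taking $u=g_0$ and $t=s$, we define $g_1$ as minus the sum. Given $g_j$, apply the display to each $u=g_{j\gamma'}$ with $t=s-2|\gamma'|$, multiply by $\sigma^{2\gamma'}$ and add. This defines $g_{j+1}$, with error at most $R^C\Gamma$.
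\end{proof}

Put $a^j_\ell=(\phi_\sigma*g_j)(\mu_\ell)$. Then $F_\xi g_j=\sum p_\ell a^j_\ell$ and $K_\xi g_j=\sum r_\ell^\xi a^j_\ell$. Also $|a_\ell^j|\le R^C\bar\sigma^{2j}$.

\begin{lemma}\label{lem:key}
For small $\eta$, under a warm law:
\begin{itemize}
\item[(a)] $\E|\Pn K_\xi g_j-\Pn g_j-(F_\xi-\Pn)g_{j+1}|=o(n^{-1/2})$ for $0\le j<m$.
\item[(b)] $\E\,n^{-1}\sum_i\{a^0_{z_i}-g_0(W_i)\}^2\to0$.
\item[(c)] If the atoms come from a Gibbs or variational update and there are at most $n^C$ cells, then $\tau Z(\xi)=\sqrt n(F_\xi-\Pn)g_0+o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The expression equals $(F_\xi-\Pn)(g_j-K_\xi g_j-g_{j+1})$. By Lemmas \ref{lem:warm} and \ref{lem:ladder}, its mean absolute value is at most $R^C\epsilon(\epsilon+\delta^s)$. Now use \eqref{eq:rates}.

(b) As $s>1$, $g_0$ is Lipschitz, and $|a^0_\ell-g_0(w)|\le R^C\{\min(1,|w-\mu_\ell|)+\bar\sigma\}$. Apply Lemma \ref{lem:warm}(b) and (c).

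(c) An updated atom coordinate is normal with bounded variance. Its mean is a convex combination of data coordinates and the prior mean. Since $\max_i|W_i|=o_P(R)$, with probability tending to one all data and atoms have norm at most $R/2$, and $\bar\sigma<1$. On this event $\Pn g=\Pn g_0$. Also, polynomials have integrals below any power of $1/n$ over $\{|w|>R\}$, under both $F_\xi$ and $P_0$. By (A2), the error in (c) is at most $\sqrt nR^Ch^2(f_\xi,f_0)+o(1)=o_P(1)$.
\end{proof}

\section{Coverage of variational Bayes}\label{sec:vb}

A cycle of coordinate ascent updates the factors for the labels, sticks, variances and atoms, in that order. We stop after the first cycle at whose end a further label update would raise the ELBO by at most $1$.

Call $q$ a \emph{variational solution} if it is the result of a cycle and meets this stopping rule. Every fixed point is one, including any global maximizer. Write $r_{i\ell}=q(z_i=\ell)$ and $n_\ell=\sum_ir_{i\ell}$. Under a variational solution the sticks follow \eqref{eq:stick}, and in case (i) the precisions are gamma with shape at least $n/2$. The atom coordinates are independent normals, with
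\begin{equation}\label{eq:atomvar}
\Var_q\,\psi_{j|k,e}\le\frac1{n_{(k,j)}\E_q\sigma_\psi^{-2}},\qquad\Var_q\,\theta_k\le\frac1{\sum_jn_{(k,j)}\E_q\sigma_\theta^{-2}}.
\end{equation}

\begin{theorem}\label{thm:vb}
Assume (A1)--(A4), and let $q$ be an accurate variational solution. Then
\[
\sup_x\big|q\{Z(\xi)\le x\}-\Phi(x)\big|\to0\quad\text{in probability},
\]
where $\Phi$ is the standard normal distribution function. Hence the equal-tailed variational interval of level $1-a$ for $\Psi$ has endpoints $\hat\Psi\pm\Phi^{-1}(1-a/2)\tau/\sqrt n+o_P(n^{-1/2})$, and its coverage tends to $1-a$.

This applies to any global maximizer of the ELBO. It also applies to the output of coordinate ascent from the grid start, whose expected number of cycles is $\preceq n\epsilon^2$, and so is $o(\sqrt n)$.
\end{theorem}

\begin{proof}
Both choices of $q$ are accurate by Lemma \ref{lem:start}. Every cycle after the first raises the ELBO by more than $1$. So the number of cycles is at most one plus the divergence of the grid start from the posterior. This proves the last statement.

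Let $S=\sum_v\min(1,n_v)$. Under $q$, node $v$ is occupied with probability at least $1-e^{-n_v}$. Thus $S\le6\E_qL(z)$, and $\E S\preceq n\epsilon^2$.

Write $r_i^\xi=r^\xi(W_i)$ and $D=\sum_i\E_q\KL(r_i\|r_i^\xi)$. By the chain rule, $D$ is at most the divergence of $q$ from the posterior, so $\E D\preceq n\epsilon^2$. By \eqref{eq:rates},
\begin{equation}\label{eq:SD}
R^C(S+D)=o_P(\sqrt n).
\end{equation}

\emph{Step 1: the variational label update is an averaged Gibbs update.}
The next label update would be $r^+_{i\ell}=\zeta_i^{-1}\exp(\E_q\log r^\xi_{i\ell})$, where $\zeta_i$ normalizes. It would raise the ELBO by $\sum_i\KL(r_i\|r_i^+)$, so this sum is at most $1$.

By Jensen's inequality, $\zeta_ir^+_{i\ell}\le\E_qr^\xi_{i\ell}$, and so $\zeta_i\le1$. Thus both $r_i^+$ and $\E_qr_i^\xi$ dominate $\zeta_ir_i^+$. Moreover $\E_q\KL(r_i\|r_i^\xi)=\KL(r_i\|r_i^+)-\log\zeta_i\ge1-\zeta_i$. Hence
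\begin{equation}\label{eq:avg}
\sum_i\|r_i^+-\E_qr_i^\xi\|_1\le2\sum_i(1-\zeta_i)\le2D .
\end{equation}
Pinsker's inequality would give only the order $\sqrt{nD}$, which is too large here.

\emph{Step 2: the center.}
Let $\bar g=\sum_{j<m}g_j$, $a_\ell=\sum_{j<m}a_\ell^j$ and $\bar a_\ell=\E_qa_\ell$. Summing Lemma \ref{lem:key}(a) over $j$ gives
\[
\E_qF_\xi g_0-\Pn g_0=\E_q(F_\xi\bar g-\Pn K_\xi\bar g)+o_P(n^{-1/2}).
\]
The weights are independent of $a$ under $q$. So $n\E_q(F_\xi\bar g-\Pn K_\xi\bar g)=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\sum_\ell(n\E_qp_\ell-n_\ell)\bar a_\ell,&
T_2&=\sum_{i,\ell}(r_{i\ell}^+-\E_qr_{i\ell}^\xi)\bar a_\ell,\\
T_3&=\sum_{i,\ell}(r_{i\ell}-r^+_{i\ell})\{\bar a_\ell-g_0(W_i)\},&
T_4&=\E_q\sum_{i,\ell}(r_{i\ell}-r^\xi_{i\ell})(a_\ell-\bar a_\ell).
\end{align*}
Lemma \ref{lem:stick} and \eqref{eq:avg} give $|T_1|+|T_2|\le R^C(S+D)$.

For probability vectors $r,r'$ we have $r'-r=(\sqrt{r'}-\sqrt r)^2+2\sqrt r(\sqrt{r'}-\sqrt r)$. The squared Hellinger distance is at most $\KL(r\|r')$. Hence, for any vector $u$,
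\begin{equation}\label{eq:hell}
\Big|\sum_\ell(r_\ell-r'_\ell)u_\ell\Big|\le\|u\|_\infty\KL(r\|r')+2\Big\{\KL(r\|r')\sum_\ell r_\ell u_\ell^2\Big\}^{1/2}.
\end{equation}
Together with Cauchy--Schwarz, Jensen's inequality and Lemma \ref{lem:key}(b), this gives
\[
|T_3|\le R^C+2\Big[\E_q\sum_i\{a_{z_i}-g_0(W_i)\}^2\Big]^{1/2}=o_P(\sqrt n).
\]
Here we also used $|a_\ell-a^0_\ell|\le R^C\bar\sigma^2$. Inequality \eqref{eq:hell} also gives
\[
|T_4|\le R^CD+\sum_\ell n_\ell\Var_qa_\ell .
\]

To bound these variances, differentiate the normal kernel. This shows that $|\partial a_\ell/\partial\mu_{\ell e}|\le R^C/\sigma_e$ and that $a_\ell$ is $R^C$-Lipschitz in $\log\sigma$. The Gaussian Poincar\'e inequality and \eqref{eq:atomvar} give $\E_q\Var_q(a_\ell\mid\sigma)\le R^C/n_\ell$. Since $\Var_q\log\sigma_e\le C/n$, we also have $\Var_q\E_q(a_\ell\mid\sigma)\le R^C/n$. Finally $|a_\ell|\le R^C$. Thus $n_\ell\Var_qa_\ell\le R^C\min(1,n_\ell)$, and $|T_4|\le R^C(S+D)$. By \eqref{eq:SD},
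\begin{equation}\label{eq:center}
\E_qF_\xi g_0=\Pn g_0+o_P(n^{-1/2}).
\end{equation}

\emph{Step 3: the fluctuations.}
Write
\[
F_\xi g_0=\sum_\ell(p_\ell-n_\ell/n)a^0_\ell+G,\qquad G=\sum_\ell(n_\ell/n)a_\ell^0 .
\]
By Lemma \ref{lem:stick}, $|\E_qG-\E_qF_\xi g_0|\le R^CS/n$.

Let $\tilde\sigma^2=\max_e1/\E_q\sigma_e^{-2}$. Since $g_0$ is Lipschitz, the derivative of $G$ in an atom coordinate is at most $R^C/n$ times the count appearing in \eqref{eq:atomvar}. Also $G$ is $R^C$-Lipschitz in $\sigma$, and $\Var_q\sigma_e\le C\tilde\sigma^2/n$. The same variance decomposition as above gives $n\Var_qG\le R^C\tilde\sigma^2$. Markov's inequality for the precisions gives $\min(1,\tilde\sigma^2/2)\le2\E_q\bar\sigma^2$. So $n\Var_qG\to0$ in probability, by Lemma \ref{lem:warm}(b).

Combining this with \eqref{eq:center} and Lemma \ref{lem:key}(c),
\[
\tau Z(\xi)=\sqrt n\sum_\ell(p_\ell-n_\ell/n)a_\ell^0+o_P(1).
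\]
By Lemma \ref{lem:key}(b), $n^{-1}\sum_{i,\ell}r_{i\ell}\{a^0_\ell-g_0(W_i)\}^2\to0$ in probability. So the variance of $a^0$ under the weights $n_\ell/n$ tends to $\tau^2$. Apply Lemma \ref{lem:stick} conditionally on the data, atoms and variances. This proves the normal limit. The coverage statement follows from the central limit theorem for $\hat\Psi$.
\end{proof}

\begin{Remark}\rm
In case (i), Lemma \ref{lem:warm}(b) shows that the same fit estimates $f_0$ at rate $n^{-\beta/(2\beta+d)+o(1)}$ without knowing $\beta$. Coverage is therefore not obtained by undersmoothing.
\end{Remark}

\section{Burn-in of the blocked Gibbs sampler}\label{sec:bgs}

A \emph{sweep} of the BGS draws the atoms and then the variances from their full conditionals. It then performs $m$ \emph{rounds}, each of which draws the labels and then the sticks. For $m=1$ this is the usual order of updates \cite{burns}. A run begins from given labels and variances, with sticks drawn by \eqref{eq:stick}. Let $\xi^{(t)}$ be the parameter after sweep $t$. Let $\mathcal H_t$ consist of the data and the run up to that point.

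\subsection{Truncation and initial values from VB}

Draw the initial labels $z$ and variances from an accurate $q$. Run the sampler in a truncation $\hat\T$, which is either $\T$ or the smallest truncation containing $z$. In the second case $\E|\hat\T|\preceq n\epsilon^2$ by Lemma \ref{lem:warm}(a). In case (i) this is $n^{d/(2\beta+d)+o(1)}$ cells.

\begin{theorem}\label{thm:gibbs}
Under (A1)--(A4), this sampler satisfies
\[
\sup_{t\ge1}\ \E\sup_x\big|\Pr\{Z(\xi^{(t)})\le x\mid\mathcal H_{t-1}\}-\Phi(x)\big|\to0 .
\]
Consequently, for any $T_n\to\infty$, the empirical quantiles of the first $T_n$ draws of $\Psi$ give intervals with the endpoints and coverage in Theorem \ref{thm:vb}.
\end{theorem}

\begin{proof}
We first check that all states of the run are warm, with one common bound. This is immediate if $\hat\T=\T$.

Otherwise give each truncation $\T'$ the prior probability $2\cdot4^{-|\T'|}$. These sum to one, because there are $2^{L-1}$ truncations of size $L$. Passing from $\T$ to $\hat\T$ sets some sticks to one, which can only raise the prior probability of $z$. The model law of the data and variances given $z$ is unchanged. So the divergence for $(W_{1:n},z,\sigma,\hat\T)$ is at most \eqref{eq:accurate} plus $\E|\hat\T|\log4$. Drawing the sticks and atoms from their conditional law adds nothing, and later updates cannot increase the divergence.

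It now suffices to treat an arbitrary sequence $t=t_n$. Let $\xi_0,\dots,\xi_m=\xi^{(t)}$ be the parameters before and after the successive rounds of sweep $t$. They have the same atoms and variances, and hence the same $g_j$ and $a^j$. If round $k$ draws labels $z$ with counts $n_\ell$, then
\begin{equation}\label{eq:round}
F_{\xi_k}g_j-\Pn K_{\xi_{k-1}}g_j=\sum_\ell\Big(p_\ell-\frac{n_\ell}n\Big)a_\ell^j+\frac1n\sum_i\big\{a^j_{z_i}-K_{\xi_{k-1}}g_j(W_i)\big\},
\end{equation}
where $p$ is the weight vector of $\xi_k$.

Given the past, the last sum has independent centered terms. For $j\ge1$ they are bounded by $R^C\bar\sigma^2=o_P(1)$. For $j=0$ their average variance tends to zero in mean, by Lemma \ref{lem:key}(b). So the last term of \eqref{eq:round} is always $o_P(n^{-1/2})$. For $j\ge1$ the first term is also $o_P(n^{-1/2})$, by Lemmas \ref{lem:stick} and \ref{lem:warm}(a).

Lemma \ref{lem:key}(a), applied at $\xi_{k-1}$, therefore gives
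\[
(F_{\xi_k}-\Pn)g_j=(F_{\xi_{k-1}}-\Pn)g_{j+1}+o_P(n^{-1/2})\qquad(1\le j<m).
\]
For $j=0$ the same holds with the first term of \eqref{eq:round} added. Apply these identities for $(k,j)=(m,0),(m-1,1),\dots,(1,m-1)$, and recall that $g_m=0$. With Lemma \ref{lem:key}(c), we get
\[
\tau Z(\xi^{(t)})=\sqrt n\sum_\ell(p_\ell-n_\ell/n)a_\ell^0+o_P(1),
\]
where the counts and weights are those of the last round. By Lemma \ref{lem:key}(b), the empirical variance of the $a^0_{z_i}$ tends to $\tau^2$. Lemma \ref{lem:stick}, applied conditionally on everything before the last stick draw, proves the first claim.

For the second claim, the variables $1\{Z(\xi^{(t)})\le x\}-\Pr\{Z(\xi^{(t)})\le x\mid\mathcal H_{t-1}\}$ are martingale differences. Their average has variance at most $1/T_n$. So the empirical distribution function of the draws converges to $\Phi$ in probability.
\end{proof}

\begin{Remark}\rm
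The exact posterior for $\T$ gives a warm law, so the same proof applies to a stationary run. Thus the variational law of $\Psi$ and its exact posterior law merge in Kolmogorov distance. No mixing bound for the full chain is used or implied.
\end{Remark}

\subsection{Comparison with a cold start}

For labels $z$, define the within-cell variance of coordinate $e$ as
\[
\varsigma_e^2(z)=\min_{(u_\ell)}\frac1n\sum_i(W_{ie}-u_{z_i})^2 .
\]
Call a start \emph{cold} if $\min_e\varsigma_e(z)\ge c$ with probability tending to one. The initial variances are arbitrary. Examples are a single occupied cell, or labels drawn from the prior.

\begin{theorem}\label{thm:cold}
Assume (A1), gamma priors on the precisions and $|\T|\le n^{3/4}$. For small $\eta>0$, a run from a cold start satisfies, with probability tending to one,
\begin{equation}\label{eq:slow}
\min_e\sigma_e^{(t)}\ge\frac1{Ct\sqrt{\log n}}\qquad\text{for all }1\le t\le n^\eta .
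\end{equation}
If $f_0$ is given by \eqref{eq:example}, there is a bounded $g\in\mathcal C^\beta$ such that, for $\Psi(f)=\int gf$,
\[
\Pr\Big\{\min_{1\le t\le n^\eta}|Z(\xi^{(t)})|\ge n^{1/6}/\tau\Big\}\to1
\]
as $n\to\infty$ along the powers of two.
\end{theorem}

\begin{proof}
With probability tending to one, the data and all atoms in the first $R=n^\eta$ sweeps have norm at most $R$. We may also assume that the quadratic Wasserstein distance between $\Pn$ and $P_0$ is at most $n^{-c}$, since its mean decays polynomially when all moments are finite \cite{fg}. Below we discard further events of probability at most $n^{-c}$ per sweep, which is harmless for small $\eta$.

By concentration of the gamma law, the variance update from labels $z$ gives
\begin{equation}\label{eq:varupdate}
\min_e\sigma_e\ge(1-n^{-1/3})\min_e\varsigma_e(z),\qquad\frac1n\sum_i\Big|\frac{W_i-\mu_{z_i}}\sigma\Big|^2\le2d .
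\end{equation}
This proves \eqref{eq:slow} for $t=1$. Suppose it holds at $t$, so that $\min_e\sigma_e\ge R^{-2}$ in this sweep.

\emph{Step 1: residuals stay small.}
After a stick draw, $\prod_ip_{z_i}\ge e^{-n}\B(z)$ except with probability $e^{-n}$. By \eqref{eq:stickmass}, $-n^{-1}\sum_i\log p_{z_i}\le C\log n$. The vector $r^\xi(w)$ minimizes $\sum_\ell r_\ell|(w-\mu_\ell)/\sigma|^2+2\KL(r\|p)$. Comparing it with the point mass at the previous label gives
\[
\sum_\ell r^\xi_\ell(W_i)\Big|\frac{W_i-\mu_\ell}\sigma\Big|^2\le\Big|\frac{W_i-\mu_{z_i}}\sigma\Big|^2-2\log p_{z_i}.
\]
By Hoeffding's inequality, each round raises the mean squared standardized residual by at most $C\log n$. So for the parameter $\xi$ used in the last label draw, the left side averages to at most $C\log n$.

\emph{Step 2: passing to the population.}
Fix this $\xi$. Let $\E_*$ refer to $W\sim P_0$ and a label $z\sim r^\xi(W)$. For $|u_\ell|\le R$, the function $\sum_\ell r_\ell^\xi(w)(w_e-u_\ell)^2$ has gradient at most $R^C(1+|w|)$. Its means under $\Pn$ and $P_0$ therefore differ by at most $R^Cn^{-c}$, uniformly in $u$. In particular,
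\[
\E_*(W_e-\mu_{ze})^2\le C\sigma_e^2\log n.
\]
Now replace $r^\xi_\ell(W_i)$ by $1\{z_i=\ell\}$ in the empirical mean. Expanding the square and using Cauchy--Schwarz over cells, the supremum over $u$ of the change has expectation at most $3R^2\sqrt{|\T|/n}$. Hence the labels $z^{(t)}$ at the end of the sweep satisfy
\begin{equation}\label{eq:within}
\varsigma_e^2(z^{(t)})\ge\inf_u\E_*(W_e-u_z)^2-n^{-c}.
\end{equation}

\emph{Step 3: an information bound.}
We argue as in the van Trees inequality \cite{gl}. Let
\[
S_0=\partial_e\log f_0(W),\qquad S_1=\partial_e\log r^\xi_z(W)=\frac{\mu_{ze}-\E_*(\mu_{ze}\mid W)}{\sigma_e^2}.
\]
Then $\E_*S_0^2\le C$ and $\E_*(S_1\mid W)=0$. Integration by parts gives, for every $u$,
\[
1=-\E_*\{(W_e-u_z)(S_0+S_1)\}.
\]
The choice $u_\ell=\mu_{\ell e}$ shows that
\[
\sigma_e^2\E_*S_1^2=1+\E_*\{(W_e-\mu_{ze})S_0\}\le1+C\sigma_e\sqrt{\log n}.
\]
For general $u$, Cauchy--Schwarz then gives $\E_*(W_e-u_z)^2\ge(\sigma_e^{-1}+C\sqrt{\log n})^{-2}$. By \eqref{eq:within} and \eqref{eq:varupdate}, $\max_e\sigma_e^{-1}$ grows by at most $C\sqrt{\log n}$ in the next sweep. This proves \eqref{eq:slow}.

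\emph{Step 4: the functional.}
Let $g(w)=\sum_{j\ge1}\lambda_j2^{-j\beta}\sin(2^jy)$, where the $\lambda_j$ are independent, uniform on $[0,1]$ and independent of the run. Choose $j$ with $2^j$ of order $n^{2\eta}$. On the event \eqref{eq:slow}, $F_{\xi^{(t)}}\sin(2^jy)$ is smaller than any power of $1/n$. With probability tending to one, we also have $\Pn\sin(2^jY)\ge2^{-j\beta}/4$.

On these two events, $(F_{\xi^{(t)}}-\Pn)g$ is affine in $\lambda_j$, with slope at least $cn^{-4\eta\beta}$ in absolute value. The probability over $\lambda_j$ that it falls within $n^{-1/3}$ of zero for some $t\le n^\eta$ is at most $Cn^{\eta+4\eta\beta-1/3}$. This is summable along the powers of two. By Fubini's theorem, almost every sequence $(\lambda_j)$ gives the required $g$.
\end{proof}

\section{Application}\label{sec:app}

Suppose a binary treatment $A$ is also observed. As in \cite{roy}, give it a Bernoulli kernel in each cell. We give the success probabilities $\pi_\ell$ independent uniform priors and update them together with the sticks. Write $f_X$ for the covariate density, $\pi_f(a\mid x)$ for the propensity score and $m_f(a,x)$ for the regression function. The G-computation formula for the average treatment effect is
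\[
\Psi(f)=\int\{m_f(1,x)-m_f(0,x)\}f_X(x)\,dx .
\]
With the subscript $0$ denoting true values, its efficient influence function is, up to a constant,
\[
g(a,x,y)=m_0(1,x)-m_0(0,x)+\frac{(2a-1)\{y-m_0(a,x)\}}{\pi_0(a\mid x)}.
\]

\begin{corollary}
Suppose that, for $a=0,1$, $f_0(a,\cdot)$ satisfies (A1), $g(a,\cdot)\in\mathcal C^s$ with $d/2<s<\beta$, and $1/\pi_0(a\mid x)$ and $\E(Y^2\mid a,x)$ grow at most polynomially. Assume (A3) and (A4). Then Theorems \ref{thm:vb} and \ref{thm:gibbs} hold for the average treatment effect.
\end{corollary}

\begin{proof}
Treat $\pi_\ell$ as one more stick, which splits cell $\ell$ into leaves $(\ell,0)$ and $(\ell,1)$ with the same atom. Observation $i$ has label $(z_i,A_i)$, and the labels occupy at most $5L(z)$ nodes. In the grid start, maximize over the weights of the leaves. Apply the constructions of Lemmas \ref{lem:start} and \ref{lem:ladder} separately to each arm; they are unaffected by an arm having mass below one. Put $a^j_{(\ell,a)}=\{\phi_\sigma*g_j(a,\cdot)\}(\mu_\ell)$. Sums over cells become sums over leaves, and \eqref{eq:atomvar} holds with the count of the whole cell. With these changes the proofs apply as written, so it remains to check (A2).

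The remainder in (A2) is the difference, between $a=1$ and $a=0$, of
\[
\int(m_f-m_0)\frac{\pi_0-\pi_f}{\pi_0}f_X\,dx .
\]
Let $H(x)^2=\sum_a\int(\sqrt f-\sqrt{f_0})^2dy$, and let $\Lambda$ denote a factor of the form $(B+|x|)^C$. Cauchy--Schwarz and $\sqrt{f_X}\le H+\sqrt{f_{0X}}$ give
\begin{align*}
|\pi_0-\pi_f|f_X&\le\sum_a\int|f-f_0|\,dy\le H\big(H+2\sqrt{f_{0X}}\big),\\
\pi_0f_{0X}|m_f-m_0|&=\Big|\int(y-m_f)(f-f_0)\,dy\Big|\le\Lambda H\big(H+2\sqrt{f_{0X}}\big).
\end{align*}
Also $|m_f-m_0|\le\Lambda$. Hence $|m_f-m_0|\le\Lambda\min(1,H/\sqrt{f_{0X}})$. The integrand is therefore at most $\Lambda H^2$ in absolute value, which is (A2).
\end{proof}

The influence function appears only in the proof. The interval is computed by drawing from $q$ and evaluating the G-computation formula.

\section{Discussion}\label{sec:disc}

We have shown that, for smooth functionals of an EDPM with normal location kernels, mean-field VB gives efficient and calibrated inference. A BGS truncated and initialized by VB keeps this property at every sweep, while a cold start can need polynomially many sweeps. This establishes the shorter burn-in anticipated in \cite{bd}. The comparison counts Gibbs sweeps only, and does not include the cost of the variational fit.

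The results do not cover the full specification of \cite{bd}. Our response kernel has a cluster-specific intercept but no slopes, and Lemma \ref{lem:ladder} uses this through \eqref{eq:gen}. Our concentration parameters are fixed, and the truncation is read from the variational labels rather than from estimated concentrations. The conclusions are first-order asymptotic statements about smooth functionals. They say nothing about the partition, or about $E(Y\mid X=x)$ at a single point.

The most useful next step would be a version of Lemma \ref{lem:ladder} for kernels with cluster-specific slopes. It also remains open whether variational coverage fails below smoothness $d/2$, and how far the roughness condition in (A3) can be weakened.

\end{document}
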